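\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ek}{\E^{\mu}_k}
\newcommand{\Et}{\E^{\pi}_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\hat r}
\newcommand{\hV}{\hat V}
\newcommand{\DRns}{\text{\textup{DR-ns}}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\sumk}{\sum_{k=1}^{N}}

\title{A Short Proof of the Bias Bound for\\
Doubly Robust Nonstationary Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of estimating, from logged contextual bandit data, the
reward that an adaptive policy would collect in $T$ rounds. The evaluator DR-ns
of Dud\'ik, Erhan, Langford and Li simulates the policy by rejection sampling
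with clipped acceptance probabilities. Their main theorem says that if clipping
removes at most a fraction $\eps$ of the importance weight, then the bias is at
most $\frac{T(T+1)}{2}\cdot\frac{\eps}{1-\eps}$. Its proof works through the
distribution of the simulated history.

In this note, we prove the same theorem without analyzing that distribution. A
telescoping sum expresses the bias exactly in terms of the clipped weight, and
the bound follows in one line. In an appendix, a variant of the argument gives
the exact worst-case bias for every $T$ and $\eps$.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a decision maker repeatedly sees a context,
takes an action and learns the reward of that action alone. A news site, for
example, sees a visitor, recommends an article and records whether it was read.
Before deploying a new recommendation rule, the site would like to estimate its
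performance from existing logs. This is hardest when the rule is itself a
learning algorithm. Such a policy is \emph{nonstationary}: its behavior depends
on its own past observations, which the evaluator must somehow supply.

The evaluator DR-ns of \citet{DELL12,DELL14} supplies them by rejection
sampling. To use more of the log, it lets the nominal acceptance probability
exceed one, in which case that probability is clipped. The resulting bias is the
subject of the main theorem of \citet[Theorem~5.1]{DELL14}.

We give a short proof of that theorem, with the same assumptions and the same
constant. Attach to each logged sample the amount by which the policy's expected
remaining reward would drop if the sample were accepted. Summed over the
accepted samples, these drops telescope to the true value. Summed with the
unclipped weights, they have the same expectation as the estimator. The bias is
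therefore the contribution of the weight lost to clipping.

In Section~\ref{sec:prior}, we review the original proof and the ideas that we
borrow. In Section~\ref{sec:eval}, we define the evaluator and give the complete
proof. Appendix~\ref{app:sharp}, which that proof does not use, sharpens the
bound to its best possible form.

\section{Prior Work}\label{sec:prior}

\subsection{Replay and Doubly Robust Evaluation}

Doubly robust estimation comes from survey sampling and the study of missing
data \citep{CSW76,RRZ94}; \citet{DLL11} applied it to stationary bandit
policies. Replaying a log to a learning algorithm was analyzed by \citet{LCLW11}
and carried over to reinforcement learning by \citet{MLBP16}.

The only earlier proof of the bias bound that we know is that of
\citet{DELL12,DELL14}. It expands the law of the next accepted sample as an
infinite series of products of rejection probabilities, and compares the pieces
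with geometric series. A second such calculation handles the reward credited
between two acceptances. An induction then bounds the total variation distance
between simulated and true histories, and H\"older's inequality converts these
estimates into a bound on each round's reward. Our proof needs none of these
four steps.

Approximate rejection sampling from a \emph{fixed} proposal distribution is now
well understood \citep{BP23}, and \citet[Lemma~1]{SPJ26} give a short total
variation bound for the first sample accepted under clipping. Such a bound
addresses only the first of the four steps, and only when the logging policy
does not change between acceptances.

\subsection{Value Functions and Clipped Weights}

Our ingredients are standard. Telescoping a value function along a trajectory
is the usual way to prove the performance difference lemma \citep{KL02} and
modern forms of the simulation lemma of \citet{KS02}; see \citet{FR23} for an
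exposition. That clipping an importance weight causes a bias governed by the
excess weight is familiar from \citet{Ion08} and \citet{Bot13}. Sums of random
length are handled as in the proof of Wald's identity. What we add is to
telescope over \emph{logged samples}, accepted or not, so that the bias of DR-ns
becomes an ordinary clipping bias. The geometric factors and the absorbing
example in Appendix~\ref{app:sharp} parallel the tight simulation lemma of
\citet{LP24}.

\section{Evaluation of Nonstationary Policies}\label{sec:eval}

\subsection{Problem Definition}

We use the setting of \citet[Section~5]{DELL14}. A round produces a triple
$s=(x,a,r)$, consisting of a fresh context $x\sim D$, an action $a$ from a
finite set, and a reward $r\sim D(\cdot\mid x,a)$ in $[0,1]$. A \emph{history}
$h$ is a finite sequence of triples; we write $|h|$ for its length and $h+s$ for
its extension by $s$. After a history $h_{t-1}$, the \emph{target policy} draws
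its action from $\pi_t(\cdot\mid x)=\pi(\cdot\mid x,h_{t-1})$. We write
$\Pr^\pi_t$ and $\Et$ for probability and expectation over the resulting triple
$s$. The quantity to be estimated is
\[
V_{1:T}=\E_\pi\Bigl[\sum_{t=1}^T r_t\Bigr].
\]

The data form an infinite stream of triples $s_k=(x_k,a_k,r_k)$, to each of
which the evaluator attaches an independent uniform variable $u_k\in[0,1]$. Let
$z_{k-1}$ collect the first $k-1$ triples and uniform variables, and let
$\Pr^\mu_k$ and $\Ek$ denote conditioning on $z_{k-1}$. The action $a_k$ is
drawn from an \emph{exploration policy} $\mu_k(\cdot\mid x_k)$, which may depend
arbitrarily on $z_{k-1}$, and the probability $p_k=\mu_k(a_k\mid x_k)$ is logged.
Exploration covers the target: $\mu_k(a\mid x)>0$ whenever $\pi_t(a\mid x)>0$,
for all $k$, $t$ and all histories. Finally, we are given a fixed reward
estimate $\hr(x,a)\in[0,1]$, which need not be accurate.

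\subsection{The Evaluator}

DR-ns has parameters $q\in[0,1]$ and $c_{\max}\in(0,1]$. It starts with $t=1$,
the empty history $h_0$ and the multiplier $c_1=c_{\max}$. For $k=1,2,\ldots$ it
does the following.
\begin{enumerate}
\item Compute the doubly robust estimate and the acceptance weight,
\begin{align*}
\hV_k&=\sum_a\pi_t(a\mid x_k)\,\hr(x_k,a)
   +\frac{\pi_t(a_k\mid x_k)}{p_k}\bigl(r_k-\hr(x_k,a_k)\bigr),\\
w_k&=\frac{c_t\,\pi_t(a_k\mid x_k)}{p_k},
\end{align*}
and record the ratio $p_k/\pi_t(a_k\mid x_k)\in(0,\infty]$.
\item If $u_k\le w_k$, \emph{accept} the sample and set $h_t=h_{t-1}+s_k$. In
that case, stop if $t=T$; otherwise increase $t$ by one and let $c_t$ be the
smaller of $c_{\max}$ and the $q$th quantile of the recorded ratios.
\end{enumerate}
Let $N$ be the number of samples read, assumed almost surely finite as in the
original analysis. The \emph{block} $B(t)$ is the set of samples that arrive
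while the counter equals $t$; exactly one of them is accepted. In any expression
indexed by $k\le N$, the letter $t$ denotes the block containing $k$. With this
convention, the output is
\[
\hV_{\DRns}=\sum_{t=1}^T c_t\sum_{k\in B(t)}\hV_k=\sumk c_t\hV_k .
\]
Note that $z_{k-1}$ determines whether $k\le N$ and, if so, determines $t$,
$h_{t-1}$ and $c_t>0$. The proof uses nothing else about the choice of $c_t$.

\subsection{Bias Analysis}

Clipping occurs when $w_k>1$, that is, when $(x_k,a_k)$ lies in
\[
\event_k=\{(x,a): c_t\pi_t(a\mid x)>\mu_k(a\mid x)\}.
\]
Its extent is measured by the \emph{bias mass}
$\eps_k=\Pr^\pi_t[\event_k]-\Pr^\mu_k[\event_k]/c_t$.

\begin{theorem}[\citealp{DELL12,DELL14}]\label{thm:main}
Suppose that $\eps_k\le\eps<1$ for all $k$ and $z_{k-1}$. Then, for every
$T\ge1$,
\[
\bigl|\E_\mu[\hV_{\DRns}]-V_{1:T}\bigr|
\le\frac{T(T+1)}{2}\cdot\frac{\eps}{1-\eps}.
\]
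\end{theorem}

Each factor has a direct meaning in the proof. On average, at most
$\eps/(1-\eps)$ units of weight are clipped per acceptance, and a unit clipped
in block $t$ costs at most the $T-t+1$ rounds that remain.

\begin{proof}
Let $A_k$ be the indicator that sample $k$ is accepted. Given $z_{k-1}$ and
$s_k$, its mean is $\min\{w_k,1\}=w_k-(w_k-1)_+$. Since exploration covers the
target, importance weighting gives
\begin{equation}\label{eq:iw}
\Ek[w_kf(s_k)]=c_t\,\Et[f(s)]
\end{equation}
for every bounded $f$, which may depend on $z_{k-1}$. Taking $f$ to be the
indicator of $\event_k$, and then $f=1$, we get
\begin{equation}\label{eq:mass}
\Ek[(w_k-1)_+]=c_t\eps_k,
\qquad
\Ek[A_k]=c_t(1-\eps_k).
\end{equation}

Let $G(h)\in[0,T-|h|]$ be the expected reward that $\pi$ collects in rounds
$|h|+1,\ldots,T$ when started from the history $h$, and put
\[
g_k=G(h_{t-1})-G(h_{t-1}+s_k),\qquad\text{so that}\quad |g_k|\le T-t+1 .
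\]
Over the accepted samples, these differences telescope:
\begin{equation}\label{eq:true}
\sumk A_kg_k=G(h_0)-G(h_T)=V_{1:T}.
\end{equation}
On the other hand, $G(h_{t-1})=\Et[r+G(h_{t-1}+s)]$, so two uses of
\eqref{eq:iw} give
\begin{equation}\label{eq:est}
\Ek[c_t\hV_k]=c_t\Et[\hr]+c_t\Et[r-\hr]=c_t\Et[r]=\Ek[w_kg_k].
\end{equation}
Sum \eqref{eq:est} over $k\le N$, subtract \eqref{eq:true} and take
expectations. This yields an exact formula for the bias:
\begin{equation}\label{eq:bias}
\E_\mu[\hV_{\DRns}]-V_{1:T}
=\E_\mu\sumk(w_k-A_k)\,g_k
=\E_\mu\sumk(w_k-1)_+\,g_k .
\end{equation}
By \eqref{eq:mass}, $\Ek[(w_k-1)_+]\le\frac{\eps}{1-\eps}\Ek[A_k]$. As each block
contains one acceptance, \eqref{eq:bias} is in absolute value at most
\[
\frac{\eps}{1-\eps}\;\E_\mu\sumk(T-t+1)A_k
=\frac{\eps}{1-\eps}\cdot\frac{T(T+1)}{2}.
\]

It remains to justify the rule $\E_\mu\sumk Y_k=\E_\mu\sumk\Ek[Y_k]$ used in the
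last two displays. For $Y_k\ge0$, it holds by monotone convergence, because
$z_{k-1}$ determines whether $k\le N$. Taking $Y_k=A_k$ shows that
$\E_\mu\sumk c_t\le T/(1-\eps)$. Every signed summand above is bounded in
absolute value by $T(c_t+w_k+A_k)$, whose conditional mean is at most $3Tc_t$.
The rule therefore applies to its positive and negative parts, with finite
results.
\end{proof}

\section{Conclusions}

The bias of DR-ns is the expected sum of the clipped weights, each multiplied by
a drop in the target policy's value function. Identity~\eqref{eq:bias} is
obtained one logged sample at a time. For this reason, adaptive exploration and
data-dependent multipliers require no additional work, and the law of the
simulated history never has to be computed or compared with the true one.

\appendix

\section{Improved Bias Bound}\label{app:sharp}

Discounting the telescoping sum gives the best bound that depends only on $T$
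and $\eps$. It implies Theorem~\ref{thm:main}, since $1-(1-\eps)^t\le t\eps$.

\begin{theorem}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\[
\bigl|\E_\mu[\hV_{\DRns}]-V_{1:T}\bigr|
\le\sum_{t=1}^T\frac{1-(1-\eps)^t}{1-\eps}.
\]
For every $T\ge1$ and $\eps\in(0,1)$, there are instances whose bias is
arbitrarily close to the right-hand side.
\end{theorem}

\begin{proof}
Write $\lambda=1-\eps$ and $v_t=\Et[r]\in[0,1]$, and replace $g_k$ by
\[
g'_k=\lambda^{t-1}G(h_{t-1})-\lambda^tG(h_{t-1}+s_k).
\]
We still have $\sumk A_kg'_k=V_{1:T}$. Since $G\ge0$, $\Ek[A_k]\ge\lambda c_t$
and $\min\{w_k,1\}\le w_k$, equation~\eqref{eq:iw} gives
\[
\Ek[A_kg'_k]\ge\lambda^tc_t\bigl(G(h_{t-1})-\Et[G(h_{t-1}+s)]\bigr)
=\lambda^tc_tv_t .
\]
The same calculation applies to the nonnegative function $T-|h|-G(h)$, with
$1-v_t$ in place of $v_t$. Summing over $k$, we obtain
\[
V_{1:T}\ge\E_\mu\sumk\lambda^tc_tv_t,
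\qquad
T-V_{1:T}\ge\E_\mu\sumk\lambda^tc_t(1-v_t).
\]
Now $\E_\mu[\hV_{\DRns}]=\E_\mu\sumk c_tv_t$ by \eqref{eq:est}, and
$T=\E_\mu\sumk A_k\le\E_\mu\sumk c_t$ by \eqref{eq:mass}. Hence
\[
-\E_\mu\sumk(1-\lambda^t)c_t(1-v_t)
\le\E_\mu[\hV_{\DRns}]-V_{1:T}
\le\E_\mu\sumk(1-\lambda^t)c_tv_t .
\]
Because $c_t\le\Ek[A_k]/\lambda$, both outer terms have absolute value at most
$\sum_{t=1}^T(1-\lambda^t)/\lambda$. This proves the bound.

For the second claim, take a single context and actions $1,2,3$ with
deterministic rewards $1,1,0$. The target policy plays actions $1$ and $2$ with
probabilities $\lambda$ and $\eps$ until it has played action $2$ once, and
plays action $3$ from then on. Thus $V_{1:T}=\sum_{t=1}^T\lambda^{t-1}$. The
exploration policy gives probability $\delta\in(0,1/2]$ to action $2$ and
$(1-\delta)/2\ge1/4$ to each of the others. Let $c_{\max}=1/4$, with $q$
arbitrary. Only action $2$ can be clipped, so $\eps_k\le\eps$ always.

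As long as action $2$ has not appeared in the log, all recorded ratios are at
least $1/4$, so $c_t=1/4$; moreover $v_t=1$. The next sample is then an accepted
action $1$ with probability $\lambda/4$, and is action $2$ with probability
$\delta$. The expected number of samples in block $t$ that are not preceded in
the log by action $2$ is therefore
\[
\Bigl(\frac{\lambda/4}{\lambda/4+\delta}\Bigr)^{t-1}\frac{1}{\lambda/4+\delta}.
\]
Keeping only these samples in the nonnegative sum $\sumk c_tv_t$ gives
\[
\E_\mu[\hV_{\DRns}]-V_{1:T}
\ge\sum_{t=1}^T\Bigl(\frac{\lambda^{t-1}}{(\lambda+4\delta)^t}-\lambda^{t-1}\Bigr),
\]
and the right-hand side tends to $\sum_{t=1}^T(1-\lambda^t)/\lambda$ as
$\delta\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Block and Polyanskiy(2023)]{BP23}
Block, A. and Polyanskiy, Y. (2023).
The sample complexity of approximate rejection sampling with applications to
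smoothed online learning.
In \emph{Conference on Learning Theory}. arXiv:2302.04658.

\bibitem[Bottou et~al.(2013)]{Bot13}
Bottou, L., Peters, J., Qui\~nonero-Candela, J., Charles, D.~X.,
Chickering, D.~M., Portugaly, E., Ray, D., Simard, P. and Snelson, E. (2013).
Counterfactual reasoning and learning systems: The example of computational
advertising. \emph{J. Mach. Learn. Res.} \textbf{14} 3207--3260.

\bibitem[Cassel, S\"arndal and Wretman(1976)]{CSW76}
Cassel, C.~M., S\"arndal, C.~E. and Wretman, J.~H. (1976).
Some results on generalized difference estimation and generalized regression
estimation for finite populations. \emph{Biometrika} \textbf{63} 615--620.

\bibitem[Dud\'ik et~al.(2012)]{DELL12}
Dud\'ik, M., Erhan, D., Langford, J. and Li, L. (2012).
Sample-efficient nonstationary policy evaluation for contextual bandits.
In \emph{Conference on Uncertainty in Artificial Intelligence}. arXiv:1210.4862.

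\bibitem[Dud\'ik et~al.(2014)]{DELL14}
Dud\'ik, M., Erhan, D., Langford, J. and Li, L. (2014).
Doubly robust policy evaluation and optimization.
\emph{Statist. Sci.} \textbf{29} 485--511. arXiv:1503.02834.

\bibitem[Dud\'ik, Langford and Li(2011)]{DLL11}
Dud\'ik, M., Langford, J. and Li, L. (2011).
Doubly robust policy evaluation and learning.
In \emph{International Conference on Machine Learning}.

\bibitem[Foster and Rakhlin(2023)]{FR23}
Foster, D.~J. and Rakhlin, A. (2023).
Foundations of reinforcement learning and interactive decision making.
arXiv:2312.16730.

\bibitem[Ionides(2008)]{Ion08}
Ionides, E.~L. (2008). Truncated importance sampling.
\emph{J. Comput. Graph. Statist.} \textbf{17} 295--311.

\bibitem[Kakade and Langford(2002)]{KL02}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}.

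\bibitem[Kearns and Singh(2002)]{KS02}
Kearns, M. and Singh, S. (2002).
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning} \textbf{49} 209--232.

\bibitem[Li et~al.(2011)]{LCLW11}
Li, L., Chu, W., Langford, J. and Wang, X. (2011).
Unbiased offline evaluation of contextual-bandit-based news article
recommendation algorithms.
In \emph{ACM International Conference on Web Search and Data Mining}.

\bibitem[Lobel and Parr(2024)]{LP24}
Lobel, S. and Parr, R. (2024).
An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

\bibitem[Mandel et~al.(2016)]{MLBP16}
Mandel, T., Liu, Y.-E., Brunskill, E. and Popovi\'c, Z. (2016).
Offline evaluation of online reinforcement learning algorithms.
In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Robins, Rotnitzky and Zhao(1994)]{RRZ94}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994).
Estimation of regression coefficients when some regressors are not always
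observed. \emph{J. Amer. Statist. Assoc.} \textbf{89} 846--866.

\bibitem[Shin, Pang and Jun(2026)]{SPJ26}
Shin, S., Pang, J. and Jun, K.-S. (2026).
Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

\end{thebibliography}

\end{document}
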